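# How Accurate Must Macroscopic Information Be for String Stability of a Vehicular Platoon?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when measurements of mean spacing and mean speed difference suffice to bound the spacing errors of a platoon independently of its length. The vehicles are double integrators that start at a constant-spacing equilibrium and have no speed limits. Their input bound exceeds twice the disturbance bound. Means over windows of consecutive vehicles are measured with worst-case errors whose bounds depend on the window length, under natural monotonicity assumptions. We prove that a uniform bound is achievable if and only if two explicit series converge, and we find the optimal error for every platoon length up to constant factors. Necessity holds for all causal controllers, including centralized ones. Sufficiency follows from an explicit nonlinear control law. If the error bounds on relative position and relative speed both grow without limit with the window length, neither linear nor look-ahead controllers achieve a uniform bound.

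## I. Introduction

String Stability asks that the spacing errors of a platoon obey bounds that do not depend on the number of vehicles [1], [2]. Under a constant spacing policy, local relative measurements are not enough for broad classes of linear controllers [3], [4]. The same holds for homogeneous nonlinear sampled-data controllers with local communication [5]. Related limitations under random forcing are given in [6]. Known remedies include sharing the state of the leader and changing the spacing policy. A recent design of the second kind, with input constraints, is [7].

Mirabilio, Iovine, De Santis, Di Benedetto and Pola [8] proposed to share macroscopic information instead, namely means and variances of spacings and speed differences. These can be computed from on-board readings through Vehicle-to-Vehicle (V2V) communication, or measured by the road infrastructure (V2I). The approach was later extended to disturbances [9] and asynchronous sampling [10].

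These works give sufficient conditions for particular control laws. In [8], exact knowledge of the predecessor's acceleration decouples the car-following pairs, and the macroscopic term is treated as a perturbation. The comparison between V2V and V2I is left open. Accuracy is essential to that comparison, because an exact sum of spacings gives the distance to the leader and makes the problem easy, as observed in [5].

This paper determines the accuracy that is needed. We consider double integrators with bounded disturbances, an input bound above twice the disturbance bound, equilibrium initial conditions and no speed limits. The mean spacing and mean speed difference over $\ell$ consecutive gaps are measured with errors at most $\varepsilon_p(\ell)$ and $\varepsilon_v(\ell)$. Under the monotonicity assumption and the normalization of Section II, a uniform bound on the spacing errors is achievable **if and only if**

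$$
\sum_{k\ge0}\min\Big\{2^{k/2}\varepsilon_v(2^k),\sqrt{\varepsilon_p(2^k)}\Big\}<\infty
\quad\text{and}\quad
\sum_{r\ge0}\varepsilon_p(\ell_r)<\infty. \tag{1}
$$

Here $\ell_0=1$, and $\ell_{r+1}$ is the smallest power of two that exceeds $\ell_r$ and is at least $(\varepsilon_p(\ell_r)/\varepsilon_v(\ell_r))^2$.

We also find the order of the optimal error for $N$ followers. In this model, sharing on-board readings does not suffice. The optimal error has order $\log^2N$ with gap sensors, and order $\log\log N$ when speedometers of fixed accuracy are added. On the other hand, a macroscopic sensor with $\varepsilon_p(\ell)=O((\log\ell)^{-p})$, $p>2$, is enough for every admissible $\varepsilon_v$.

The closest methods come from gradient clock synchronization, a first-order problem whose optimal local error is logarithmic in the network diameter [11], [12]. Non-uniform estimation errors are treated in [13], and slowly varying ones in [14]. We borrow two ideas from that literature: changing a past execution without changing the observations, and choosing between fast and slow modes by threshold tests. To handle inertia and arbitrary accuracy profiles, we combine the first with a maximum principle for a half-order difference, and the second with a multiscale feedback.

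Section II states the model and Section III collects the tools. Section IV contains the main theorem and the lower bound. Control laws are studied in Section V, examples are given in Section VI, and Section VII concludes.

**Notation.** For a vector $f=(f_0,\dots,f_N)$, we write $|f|=\max_i|f_i|$ and $(\Delta f)_i=f_i-f_{i-1}$. A *gauge* is a positive nondecreasing function $\sigma(\ell)$ such that $\sigma(\ell)/\ell$ is nonincreasing. The vector $f$ has *modulus* $\sigma$ if $|f_i-f_j|\le\sigma(|i-j|)$ for all $i\ne j$. We set $n=\lfloor\log_2N\rfloor$. Positive constants $c,C$ depend only on the ratio of the input bound to the disturbance bound. We use Landau's inequality on a half-line:

$$
\sup|\dot f|\le2\sqrt{\sup|f|\,\sup|\ddot f|}. \tag{2}
$$

## II. Modeling and String Stability definitions

### A. Platoon modeling

The leader has index $0$ and the followers have indices $1,\dots,N$. Their positions satisfy

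$$
\ddot p_i=u_i+w_i,\qquad |u_i|\le a,\qquad |w_i|\le d,\qquad u_0=0. \tag{3}
$$

We assume $a>2d>0$. If $a<2d$, even a single follower can be unable to keep up with the leader.

Given the desired distance $\Delta\bar p$, define

$$
x_i=p_i-p_0+i\,\Delta\bar p,\qquad v_i=\dot x_i .
$$

Thus $x_0=0$, and $\Delta x$ is the vector of spacing errors. The platoon starts at equilibrium: $x(0)=v(0)=0$. Speeds are not constrained.

### B. Macroscopic information

For every window $0\le j<i\le N$, of length $\ell=i-j$, the available measurements are

$$
y^p_{ij}=\frac{x_i-x_j}{\ell}+e^p_{ij},\qquad
y^v_{ij}=\frac{v_i-v_j}{\ell}+e^v_{ij}, \tag{4}
$$

where $|e^p_{ij}(t)|\le\varepsilon_p(\ell)$ and $|e^v_{ij}(t)|\le\varepsilon_v(\ell)$. Disturbances and errors are arbitrary measurable signals within their bounds.

**Assumption 1.** The functions $\ell\varepsilon_p(\ell)$ and $\ell\varepsilon_v(\ell)$ are gauges.

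In words, lengthening a window does not make its mean less accurate or its total more accurate.

Windows of length one describe the on-board sensors. Every quantity computed from their readings, including the variances used in [8], is therefore available.

From now on, units of length and time are chosen so that

$$
d=1,\qquad \varepsilon_p(1)=1 .
$$

### C. String Stability definitions

A *controller* determines the inputs on each interval $[0,t)$ from the measurements on $[0,t)$. It may be nonlinear, time-varying, centralized and dependent on $N$. In particular, all commanded accelerations may be shared.

A *run* is a closed loop trajectory with admissible disturbances and errors. We require that the input bound hold in every run. We also require that a run on $[0,t)$, $t\ge0$, can be continued forever with any prescribed admissible disturbances and errors. Sampled-data controllers have this continuation property.

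**Definition 1.** The *error* of a controller is the supremum of $|\Delta x(t)|$ over all runs and all $t\ge0$. The infimum of this error over all controllers is denoted by $E_N$.

**Definition 2.** The platoon is *String Stabilizable* if $\sup_NE_N<\infty$.

This is the bounded-input bounded-output notion of [5, Definition 4], with measurement errors and input bounds included.

## III. Control tools

### A. Accuracy indices

Define the gauges

$$
\omega(\ell)=\ell\varepsilon_p(\ell),\qquad
\nu(\ell)=\min\{\ell\varepsilon_v(\ell),\sqrt{\omega(\ell)}\}.
$$

The first is the uncertainty on a relative position. The second is the order of the uncertainty on a relative speed, which can be measured directly or obtained by differentiating positions. For $k\ge0$, put

$$
\varepsilon_k=\varepsilon_p(2^k),\quad \omega_k=\omega(2^k),\quad \nu_k=\nu(2^k),\quad
\beta_k=2^{-k/2}\nu_k,\quad T_k=\omega_k/\nu_k .
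$$

Then $\varepsilon_k\le1$, $\beta_k\le1$ and $\nu_k\le T_k$. An undetected relative speed needs a time of order $T_k$ to exhaust the position uncertainty.

For $0<\lambda\le1$, the *$\lambda$-chain* is the sequence

$$
k_0=0,\qquad k_{r+1}=\min\{k>k_r:\ 2^{k/2}\ge\lambda T_{k_r}\}. \tag{5}
$$

The accuracy indices are

$$
A_N=\sum_{k=0}^n\beta_k,\qquad B_N(\lambda)=\sum_{r:\,k_r\le n}\varepsilon_{k_r}.
$$

We have $T_k^2=\max\{(\varepsilon_p(2^k)/\varepsilon_v(2^k))^2,\omega_k\}$ and $\omega_k\le2^k$. Hence (1) says exactly that $A_N$ and $B_N(1)$ are bounded.

### B. Interpolation

On vectors with $f_0=0$, let $P_kf$ be the piecewise linear interpolation of $f$ at the multiples of $2^k$ in $[0,N]$. After the last multiple it is continued as a constant. Set $Q_k=P_k-P_{k+1}$.

**Lemma 1.** *We have $P_0=I$ and $P_{n+1}=0$. The operators $Q_0,\dots,Q_n$ are projections with sum $I$, and $Q_kQ_l=0$ for $k\ne l$. Moreover, $|\Delta Q_kf|\le2^{-k}|Q_kf|$. If $f$ has a gauge $\sigma$ as modulus, then, for $k<l$,*

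$$
|Q_kf|\le\sigma(2^k),\qquad |(P_k-P_l)f|\le2\sigma(2^l),\qquad
|\Delta(P_k-P_l)f|\le2^{1-k}\sigma(2^k).
$$

*Proof.* See Appendix A. ∎

### C. The half-order difference

Extend vectors by zero to indices $i\le0$. Let $\alpha_m=4^{-m}\binom{2m}{m}$ and $\pi_m=\alpha_{m-1}-\alpha_m$. The Grünwald–Letnikov difference of order $1/2$ is

$$
(Hf)_i=\sum_{m\ge1}\pi_m(f_i-f_{i-m}). \tag{6}
$$

**Lemma 2.** *The weights $\pi_m$ are positive, $H^2=\Delta$, and $|Hf|\le2\sqrt N\,|\Delta f|$. For $k\ge0$,*

$$
\sum_{m\ge2^k}\pi_m\ge\frac{2^{-k/2}}2,\qquad
\sum_{2^{k+1}\le m<2^{k+2}}\pi_m\ge\frac{2^{-k/2}}{16}. \tag{7}
$$

*Proof.* See Appendix B. ∎

## IV. Mesoscopic String Stability

**Theorem 1.** *Consider the platoon of Section II, with $a>2d$ and under Assumption 1.*

1. *The platoon is String Stabilizable if and only if (1) holds.*
2. *For every $N\ge1$, we have $c\,\Gamma_N\le E_N\le C\,\Gamma_N$, where*

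$$
\Gamma_N=\inf\{\lambda^{-2}:\ 0<\lambda\le1,\ \ \lambda A_N+\lambda^2B_N(\lambda)\le1\}.
$$

The number $\Gamma_N$ is finite because $A_N$ and $B_N(\lambda)$ are at most $n+1$.

This section proves necessity and the lower bound. All runs used here have $w_0=0$. The conclusions therefore hold even if the leader is known to travel at constant speed.

### A. Hidden perturbations

Take a run on $[0,t)$, an order $k$, a vehicle $j\ge2^k$, and a duration $\theta\in[\nu_k,T_k]$ with $\theta\le t$. Define the tent

$$
b_q=\max\{0,\,1-|q-j|/2^k\}.
$$

A *kick* subtracts $(\nu_k/\theta)b$ from the disturbance on $[t-\theta,t)$. It also adjusts the measurement errors so that all measurements before $t$ stay the same. The inputs before $t$ are then unchanged, and the state at time $t$ changes by

$$
v\mapsto v-\nu_kb,\qquad x\mapsto x-\tfrac12\nu_k\theta\,b. \tag{8}
$$

The *box* of the kick is $\{q:b_q>0\}\times[t-\theta,t)$.

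Suppose that the only disturbances and errors are those created by kicks with pairwise disjoint boxes. Then they are admissible. Indeed, the disturbances are at most $\nu_k/\theta\le1$. The hidden speed and position changes of one kick have moduli

$$
\nu_k\min\{1,\ell/2^k\}\le\nu(\ell),\qquad
\omega_k\min\{1,\ell/2^k\}\le\omega(\ell).
$$

At any time, the active tents are nonnegative and have disjoint supports. Their weighted sum is thus a maximum, which has the same moduli $\nu$ and $\omega$.

A single kick with $k=0$, $j=1$ and $\theta=T_0$ changes $x_1$ by $1/2$. Consequently,

$$
E_N\ge1/4. \tag{9}
$$

### B. Combining the scales

**Lemma 3.** *Let $0<\lambda\le\gamma\le1$, and suppose that a controller has error at most $\gamma^{-2}$. Let $0\le k_0<\dots<k_R$ be any integers with $2^{k_R}\le N/16$. Let $\theta_r\in[\nu_{k_r},T_{k_r}]$ satisfy $\lambda\theta_r\le2^{k_{r+1}/2}$ for $r<R$. Put*

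$$
J_r=\nu_{k_r}\big(1+\tfrac14\gamma\theta_r2^{-k_r/2}\big),\qquad h_r=2^{-k_r/2}J_r .
$$

*Then $\lambda\sum_rh_r\le8000a$.*

*Proof.* We follow a marker that moves toward the leader along low values of an auxiliary variable. Where this variable is nearly flat, a kick lowers it. Where it is not, the dynamics lower it.

*Step 1: selection of scales.* Call $r$ *good* if $2^{r/4}h_r\ge2^{r'/4}h_{r'}$ for all $r'\le r$. For any $r$, a maximizer $r'$ of $2^{r'/4}h_{r'}$ over $r'\le r$ is good, and $h_r\le2^{-(r-r')/4}h_{r'}$. Summing the geometric series gives

$$
\sum_rh_r\le7\sum_{r\text{ good}}h_r .
$$

Set $g_r=\lambda h_r/32$. For good $r$, the hypothesis on the durations gives

$$
\sum_{r'<r}g_{r'}\theta_{r'}
\le\frac1{32}\sum_{r'<r}h_{r'}2^{k_{r'+1}/2}
\le\frac{J_r}{32}\sum_{m\ge1}2^{m/4}2^{-(m-1)/2}
\le\frac{J_r}2. \tag{10}
$$

It suffices to show that $g:=\sum_{r\text{ good}}g_r\le34a$. Suppose that $g>34a$.

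*Step 2: the auxiliary variable.* At each stage of the construction, the current run is continued with zero disturbances and zero errors. On this continuation $|x_i|\le N\gamma^{-2}$ and $|\ddot x_i|\le a$. By (2) and Lemma 2,

$$
|v+\gamma Hx|\le M:=4\sqrt{aN}/\gamma. \tag{11}
$$

Let $\kappa=4M/N$ and $\iota_i=\max\{i,0\}$, and define

$$
z=v+\gamma Hx-\kappa\iota .
$$

Since $H^2=\Delta$, along the continuation we have

$$
\dot z=u-\gamma^2\Delta x+\gamma\kappa H\iota+\gamma Hz .
$$

The first three terms have total norm at most $a+1+32\sqrt a\le34a$. Hence

$$
\dot z_i\le34a+\gamma(Hz)_i. \tag{12}
$$

For a tent of order $k$ centered at $j$, (6) and (7) give $(Hb)_j\ge2^{-k/2}/2$. By (8), a kick of order $k_r$ and duration $\theta_r$ therefore lowers $z_j$ by at least $J_r$. We call it a kick of index $r$.

*Step 3: the marker.* Begin with the run that has no disturbances and no errors. At time $t_0=\max_r\theta_r$, place the marker on vehicle $N$.

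A good index $r$ is *ready* at time $t$ if no kick of larger index has been made at a time in $(t-\theta_r,t]$. When the marker is on vehicle $i$, two moves are allowed.

- If $1\le j<i$ and $z_j\le z_i$, move the marker to $j$.
- If $r$ is ready, $2^{k_r+1}\le i-j<2^{k_r+2}$, and $z_j\le z_i+\frac{\lambda}{2\gamma}J_r$, make a kick of index $r$ at $j$ and move the marker to $j$.

Make a move as soon as one is allowed, choosing arbitrarily if there are several. Several moves may occur at the same time. The conditions are closed in $t$, so the next move, if there is one, has a well-defined time. Each move decreases $i$, so there are at most $N$ moves.

Let $Z(t)$ be the value of $z$ at the marker in the current run. By (11), $Z(t_0)\le-3M$. We first argue while $Z<0$ and $i\ge N/2$. In this range all candidate tents are supported on followers, since $5\cdot2^{k_r}<N/2$.

The boxes are pairwise disjoint. To see this, consider a new kick of index $r$ made from position $i$. An earlier kick of larger index has a disjoint time interval, because $r$ is ready. An earlier kick of index at most $r$ has its center at an index at least $i$, so its support lies in $\{q>i-2^{k_r}\}$. The new support lies in $\{q<i-2^{k_r}\}$. Thus every constructed trajectory is a run, and (11) and (12) apply to it.

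*Step 4: descent.* Between moves, $z_j\ge z_i$ for all $j<i$. This includes $j\le0$, where $z_j=0>Z$. For every ready $r$, we also have $z_j-z_i\ge\frac\lambda{2\gamma}J_r$ whenever $2^{k_r+1}\le i-j<2^{k_r+2}$. These ranges are disjoint. By (6), (7) and (12),

$$
\dot Z\le34a-\sum_{r\text{ ready}}g_r .
$$

A move without a kick does not increase $Z$. A kick of index $r$ lowers $Z$ by at least $J_r/2$. It also keeps each good $r'<r$ from being ready for a time $\theta_{r'}$. By (10), the descent lost in this way is at most $J_r/2$. Therefore

$$
Z(t)\le-3M-(g-34a)(t-t_0), \tag{13}
$$

also immediately after each move.

In particular, $Z$ remains negative. By (11), $Z\ge-M-\kappa i$, so (13) also forces $i\ge N/2$ after each move. The construction thus continues for all time. But $Z\ge-M-\kappa N=-5M$, which contradicts (13) for large $t$. ∎

### C. The lower bound

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that a controller has error at most $\gamma^{-2}$, with $0<\gamma\le1$. Then, for all $0<\lambda\le1$,*

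$$
\gamma A_N\le C,\qquad \gamma\min\{\lambda,\gamma\}\,B_N(\lambda)\le C. \tag{14}
$$

*Proof.* At most four orders satisfy $N/16<2^k\le N$. They contribute at most $4$ to each index, so it suffices to treat the other orders.

For the first inequality, apply Lemma 3 with $k_r=r$, $\theta_r=\nu_r\le2^{r/2}$ and $\lambda=\gamma$. Then $h_r\ge\beta_r$.

For the second, use the $\lambda$-chain and $\theta_r=T_{k_r}$, with $\min\{\lambda,\gamma\}$ as the parameter in Lemma 3. Its hypothesis follows from (5), and $h_r\ge\gamma\varepsilon_{k_r}/4$. ∎

*Proof of necessity and of the lower bound in Theorem 1.* If $\sup_NE_N<\infty$, a single $\gamma$ works in Theorem 2 for all $N$. Taking $\lambda=1$ gives (1).

For fixed $N$ with $E_N<\infty$, take $\gamma^{-2}=\max\{1,2E_N\}$ and $\lambda=\gamma/(2C)$, where $C\ge1$ is the constant in (14). Then $\lambda A_N\le1/2$ and $\lambda^2B_N(\lambda)\le1/2$. By (9), $\Gamma_N\le4C^2\gamma^{-2}\le16C^2E_N$. ∎

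## V. Mesoscopic Control Laws

Fix $0<\gamma\le\lambda\le1$. All signals are set to zero at negative times.

### A. Macroscopic estimates

For a window of length $\ell$, the quantity $X_{ij}=\ell y^p_{ij}$ estimates $x_i-x_j$ within $\omega(\ell)$. If $\ell\varepsilon_v(\ell)\le\sqrt{\omega(\ell)}$, set $V_{ij}=\ell y^v_{ij}$. Otherwise, set

$$
V_{ij}(t)=\frac{X_{ij}(t)-X_{ij}(t-\sqrt{\omega(\ell)})}{\sqrt{\omega(\ell)}}.
$$

Relative accelerations are at most $2(a+1)$. In both cases, $V_{ij}$ therefore estimates $v_i-v_j$ within $(a+3)\nu(\ell)$.

Let $\hat x$ and $\hat v$ be the componentwise largest vectors with $\hat x_0=\hat v_0=0$ such that, for every window,

$$
|\hat x_i-\hat x_j-X_{ij}|\le\omega(\ell),\qquad
|\hat v_i-\hat v_j-V_{ij}|\le(a+3)\nu(\ell).
$$

The true state satisfies these difference constraints. Their largest solutions are given by shortest paths from node $0$, and so are measurable in time. By the triangle inequality,

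$$
\hat x-x\ \text{ has modulus }2\omega,\qquad
\hat v-v\ \text{ has modulus }2(a+3)\nu. \tag{15}
$$

Next we integrate the speed estimate and correct its drift. Let $k_0,\dots,k_R$ be the elements of the $\lambda$-chain up to $n$, and reset $k_{R+1}=n+1$. Define

$$
\Pi_r=P_{k_r}-P_{k_{r+1}},\qquad \tau_r=2^{k_{r+1}/2}/\gamma,
$$

$$
(F_rf)(t)=\frac1{\tau_r^2}\int_0^{\tau_r}\!\!\int_0^{\tau_r}f(t-t_1-t_2)\,dt_1\,dt_2 .
$$

The corrected position estimate $\tilde x$ is given by

$$
\xi(t)=\int_0^t\hat v,\qquad
\rho=\sum_{r=0}^RF_r\Pi_r(\xi-\hat x),\qquad
\tilde x=\xi-\rho. \tag{16}
$$

Both $\rho$ and $\dot\rho$ can be computed from past measurements.

**Lemma 4.** *In every run, with the first bound holding almost everywhere,*

$$
|\ddot\rho|\le C\big(\gamma A_N+\gamma^2B_N(\lambda)\big),\qquad
|\Delta(\tilde x-x)|\le C\,\frac{A_N+\lambda B_N(\lambda)}{\gamma}.
$$

*Proof.* See Appendix C. ∎

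### B. Control strategy

Define

$$
G=\gamma\sum_{k=0}^n2^{-k/2}Q_k,\qquad \hat s=\hat v-\dot\rho+G\tilde x,
$$

$$
\varphi(\ell)=80(a+3)\sum_{k=0}^n\nu_k\min\{(\ell/2^k)^{3/4},1\}.
$$

At each sampling instant, vehicle $j\ne i$ *alerts* follower $i$ if

$$
|\hat s_i-\hat s_j|\ge0.9\,\varphi(|i-j|).
$$

If no vehicle alerts $i$, set $u_i=0$. Otherwise choose an alerting vehicle $j$ with the smallest $|i-j|$, breaking ties by index, and set

$$
u_i=a\operatorname{sign}(\hat s_j-\hat s_i). \tag{17}
$$

The input is held for a sampling period equal to $\nu_0$, which does not depend on $N$.

**Theorem 3.** *Under the hypotheses of Theorem 1, there are constants $c\in(0,1]$ and $C$ with the following property. If $0<\gamma\le\lambda\le1$ and*

$$
\gamma A_N+\gamma^2B_N(\lambda)\le c, \tag{18}
$$

*then the control law (17) has error at most $C\big(A_N+\lambda B_N(\lambda)\big)/\gamma$.*

*Proof.* See Appendix D. ∎

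*Proof of sufficiency and of the upper bound in Theorem 1.* If (1) holds, take $\lambda=1$. A single small $\gamma$ satisfies (18) for all $N$, and Theorem 3 gives a uniform bound.

For fixed $N$, take any $\lambda$ allowed in the definition of $\Gamma_N$ and put $\gamma=c\lambda$. Then (18) holds and the error is at most $C/(c\lambda^2)$. Taking the infimum over $\lambda$ completes the proof. ∎

### C. Linear and look-ahead strategies

The law (17) is nonlinear and uses information from vehicles behind. Both features are needed whenever $\nu$ is unbounded.

Consider controllers for which the disturbances and measurement errors determine the closed loop inputs uniquely. Such a controller is *linear* if this dependence is linear, so that it meets the input bound without clipping. It is *look-ahead* if $u_i$ depends only on the disturbances of vehicles $0,\dots,i$ and on the errors of windows formed by these vehicles.

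**Theorem 4.** *Under the hypotheses of Theorem 1, suppose that $\ell\varepsilon_p(\ell)\to\infty$ and $\ell\varepsilon_v(\ell)\to\infty$. For every $E>0$ and all sufficiently large $N$, no linear controller and no look-ahead controller has error at most $E$.*

*Proof.* See Appendix E. ∎

For example, $\varepsilon_p(\ell)=\varepsilon_v(\ell)=\ell^{-1/2}$ satisfies (1). This platoon is String Stabilizable, but not within either class.

## VI. Examples

Averaging on-board gap readings gives constant $\varepsilon_p$ and $\varepsilon_v$, since worst-case errors need not cancel. Sharing speedometer readings of fixed accuracy gives $\varepsilon_v(\ell)=\eta/\ell$. A decreasing $\varepsilon_p$ represents additional spacing information, such as that supplied by the infrastructure.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold for each $\eta>0$. The orders of growth are for $N\to\infty$, with constants depending on $a$ and $\eta$.*

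| Speed information | Order of $E_N$ if $\varepsilon_p\equiv1$ | String Stabilizable if and only if |
|---|---|---|
| $\varepsilon_v(\ell)=\eta$ | $\log^2N$ | $\sum_k\sqrt{\varepsilon_p(2^k)}<\infty$ |
| $\varepsilon_v(\ell)=\eta/\ell$ | $\log\log N$ | $\sum_m\varepsilon_p\big(2^{2^m}\big)<\infty$ |

*Proof.* In the first row, $\beta_k=\sqrt{\varepsilon_k}$ for large $k$, and $B_N(\lambda)\le\sum_{k\le n}\sqrt{\varepsilon_k}$. Both claims follow from Theorem 1.

In the second row, $\min\{\eta,1\}\le\nu_k\le\eta$. Thus $A_N$ is bounded, and (5) becomes

$$
k_{r+1}=\max\big\{k_r+1,\ 2k_r+2\log_2(\lambda\varepsilon_{k_r})+O(1)\big\}. \tag{19}
$$

In particular, $k_r\le2^{r+O(1)}$ uniformly in $\lambda\le1$.

If $\varepsilon_p\equiv1$, this gives $B_N(\lambda)\ge\log_2n-O(1)$. Also, $k_{r+1}\ge3k_r/2$ once $k_r\ge4\log_2(1/\lambda)+O(1)$. Hence $B_N(\lambda)=O(1+\log n+\log(1/\lambda))$. These bounds show that $\Gamma_N$ has order $\log n$.

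For general $\varepsilon_p$, take $\lambda=1$. Since $k_r\le2^{r+O(1)}$ and $\varepsilon_p$ is nonincreasing, boundedness of $B_N(1)$ implies convergence of the stated series. Conversely, chain elements with $\varepsilon_{k_r}\le2^{-k_r/4}$ have a finite total contribution. For the others, (19) gives $k_{r+1}\ge3k_r/2-O(1)$. Each interval $[2^m,2^{m+1})$ contains a bounded number of these, so their contribution is at most a constant times $1+\sum_m\varepsilon_p(2^{2^m})$. ∎

With relative speed sensors, an accuracy $\varepsilon_p(\ell)$ of order $(\log\ell)^{-p}$ therefore suffices exactly when $p>2$. With speedometers, an accuracy of order $(\log\log\ell)^{-p}$ suffices exactly when $p>1$.

## VII. Conclusion

For the model of Section II, condition (1) characterizes the accuracy of mean spacing and mean speed measurements that permits String Stability, and $\Gamma_N$ gives the order of the optimal error. Aggregating on-board readings of fixed accuracy never gives a uniform bound, whatever the communication. Additional spacing measurements can give one even when their accuracy improves only logarithmically with the window length.

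The results concern worst-case errors and equilibrium initial conditions. The control law is centralized, and its constants are large and not optimized. Speed limits, random errors and distributed implementations are not covered.

## Appendix

### A. Proof of Lemma 1

The only node of $P_{n+1}$ is $0$, so $P_{n+1}=0$. The node sets and the ranges of the $P_k$ are nested. Hence $P_kP_l=P_{\max\{k,l\}}$, which gives the algebraic statements.

The vector $Q_kf$ is linear between consecutive multiples of $2^k$, constant after the last one, and zero at the even multiples. Thus $|\Delta Q_kf|\le2^{-k}|Q_kf|$. At an odd multiple $m$, it equals $f_m$ minus an average of one or two values of $f$ at distance $2^k$. Thus $|Q_kf|\le\sigma(2^k)$.

Each $(P_kf)_i$ is a convex combination of values of $f$ within distance $2^k$ of $i$. Therefore $|f-P_kf|\le\sigma(2^k)$. Also $|\Delta P_kf|\le2^{-k}\sigma(2^k)$. The remaining bounds follow from the triangle inequality and the definition of a gauge. ∎

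### B. Proof of Lemma 2

The binomial series gives

$$
\sum_{m\ge0}\alpha_mS^m=(1-S)^{-1/2},\qquad
1-\sum_{m\ge1}\pi_mS^m=(1-S)^{1/2},
$$

and $\sum_m\pi_m=1$. Taking for $S$ the shift $(Sf)_i=f_{i-1}$, we obtain $H^2=\Delta$ and

$$
(Hf)_i=\sum_{m=0}^{i-1}\alpha_m(\Delta f)_{i-m}.
$$

We use the standard estimates $\alpha_m\le(m+1)^{-1/2}$ and, for $m\ge1$, $\alpha_m\ge1/(2\sqrt m)$. The first gives the bound on $|Hf|$. The second gives

$$
\pi_m=\frac{\alpha_m}{2m-1}\ge\frac1{4m^{3/2}},\qquad
\sum_{m\ge2^k}\pi_m=\alpha_{2^k-1}\ge\alpha_{2^k}\ge\frac{2^{-k/2}}2 .
$$

The second sum in (7) has $2^{k+1}$ terms, each at least $2^{-3k/2}/32$. ∎

### C. Proof of Lemma 4

Almost everywhere,

$$
\frac{d^2}{dt^2}F_rf(t)=\frac{f(t)-2f(t-\tau_r)+f(t-2\tau_r)}{\tau_r^2}.
$$

This is bounded by $4\sup|f|/\tau_r^2$. For Lipschitz $f$, it is also bounded by $2\sup|\dot f|/\tau_r$, and $|F_rf-f|\le\tau_r\sup|\dot f|$.

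Put $\zeta=\xi-x$. Then $\dot\zeta=\hat v-v$ and $\xi-\hat x=\zeta-(\hat x-x)$. By (15) and Lemma 1,

$$
|\ddot\rho|\le C\sum_r\Big(\frac{\nu_{k_{r+1}}}{\tau_r}+\frac{\omega_{k_{r+1}}}{\tau_r^2}\Big)
=C\sum_r\big(\gamma\beta_{k_{r+1}}+\gamma^2\varepsilon_{k_{r+1}}\big).
$$

Since $\beta_{n+1}\le\sqrt2\,\beta_n$ and $\varepsilon_{k_{r+1}}\le\varepsilon_{k_r}$, the first claim follows.

Because $\sum_r\Pi_r=I$,

$$
\tilde x-x=\sum_r\big[(I-F_r)\Pi_r\zeta+F_r\Pi_r(\hat x-x)\big].
$$

Using (15) and Lemma 1 again,

$$
|\Delta(\tilde x-x)|\le C\sum_r\big(\tau_r2^{-k_r}\nu_{k_r}+\varepsilon_{k_r}\big).
$$

If $k_{r+1}=k_r+1$, the first term in the sum equals $\sqrt2\,\beta_{k_r}/\gamma$. Otherwise, minimality in (5) gives $2^{(k_{r+1}-1)/2}<\lambda T_{k_r}$, also for $r=R$. The term is then at most $\sqrt2\,\lambda\varepsilon_{k_r}/\gamma$. Since $\gamma\le\lambda$, the second claim follows. ∎

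### D. Proof of Theorem 3

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(2m)\le2^{3/4}\varphi(m)$. Hence, for $1\le m\le\ell$,

$$
\varphi(\ell+m)-\varphi(\ell)\le\varphi(2m)-\varphi(m)\le0.7\,\varphi(m). \tag{20}
$$

For $1\le\ell\le N$, the term with $2^k\le\ell<2^{k+1}$ gives

$$
\varphi(\ell)\ge40(a+3)\nu(\ell). \tag{21}
$$

Exchanging the order of summation gives

$$
\Phi:=\sum_{k=0}^n2^{-k/2}\varphi(2^k)
\le80(a+3)A_N\sum_{m\in\mathbb Z}2^{-m/2}\min\{2^{3m/4},1\}\le CA_N. \tag{22}
$$

Let $s=v-\dot\rho+G\tilde x$. This signal is locally Lipschitz and $s(0)=0$. By (15) and (21), $\hat s-s$ has modulus $\varphi/20$. We claim that, at all times,

$$
|s_i-s_j|<\varphi(|i-j|)\qquad\text{for all }i\ne j. \tag{23}
$$

Suppose that (23) first fails at time $t_*>0$. On $[0,t_*]$, the vector $\hat s$ has modulus $2\varphi$. By (16), $\dot{\tilde x}=\hat s-G\tilde x$, so

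$$
Q_k\dot{\tilde x}=-\gamma2^{-k/2}Q_k\tilde x+Q_k\hat s .
$$

Lemma 1 and the zero initial condition give

$$
\gamma2^{-k/2}|Q_k\tilde x|\le2\varphi(2^k),\qquad |Q_k\dot{\tilde x}|\le4\varphi(2^k).
$$

Summing over $k$,

$$
|\Delta\tilde x|\le2\Phi/\gamma,\qquad |G\dot{\tilde x}|\le4\gamma\Phi. \tag{24}
$$

Since $a>2$, Lemma 4, (22) and (24) let us choose $c$ in (18) so that, almost everywhere on $[0,t_*]$ and for every pair,

$$
|(\dot s_i-\dot s_j)-(u_i-u_j)|\le2+2|\ddot\rho|+2|G\dot{\tilde x}|\le a. \tag{25}
$$

In one sampling period, each $s_i-s_j$ therefore changes by at most $3a\nu_0\le\varphi(1)/20$.

Let $t'$ be the last sampling instant strictly before $t_*$. For every pair,

$$
|(\hat s_i-\hat s_j)(t')-(s_i-s_j)(t_*)|\le0.1\,\varphi(|i-j|). \tag{26}
$$

Choose $i,j$ with $(s_i-s_j)(t_*)=\varphi(\ell)$, where $\ell=|i-j|$, and suppose that $i\ne0$. By (26), vehicle $j$ alerts $i$ at $t'$, with $\hat s_j<\hat s_i$. Thus $i$ responds to a vehicle $q$ at some distance $m\le\ell$.

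If $\hat s_q(t')>\hat s_i(t')$, then $q\ne j$. By (26) and (20),

$$
(s_q-s_j)(t_*)\ge0.8\,\varphi(m)+\varphi(\ell)>\varphi(\ell+m)\ge\varphi(|q-j|).
$$

This is impossible, since $s(t_*)$ has modulus $\varphi$ by continuity. Hence $u_i=-a$ on $[t',t_*)$. In the same way, $u_j=a$ on this interval if $j\ne0$.

At most one of $i,j$ is the leader, so $u_i-u_j\le-a$. By (25), $s_i-s_j$ does not increase on $[t',t_*]$. This contradicts the strict inequality (23) at $t'$.

Thus (23) and (24) hold for all time. Combining (22), (24) and Lemma 4 proves the theorem. ∎

### E. Proof of Theorem 4

The hypothesis gives $\nu(\ell)\to\infty$. Let $R=\lfloor8a\rfloor+1$. Starting from $L_0=1$ and $D_0=\nu(1)/R$, choose successively durations $D_{r+1}$ and integers $L_{r+1}$ such that

$$
D_{r+1}\ge96\sqrt{aEL_r},\qquad D_{r+1}\le\nu(L_{r+1})/R. \tag{27}
$$

Take $D_{r+1}$ to be a multiple of $D_r$, and $L_{r+1}$ a multiple of $3L_r$. Suppose that $N\ge L_R$ and that a linear or look-ahead controller has error at most $E$.

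An *$r$-box* consists of $L_r$ consecutive followers and a time interval of length $D_r$. We show that, for $r=R,\dots,0$, there are a run and an $r$-box with these properties:

- the measurement errors use at most a fraction $(R-r)/R$ of their bounds;
- the disturbance vanishes on the box;
- the mean input on the box is at least $-a+(R-r)/4$.

For $r=0$, the last property contradicts the input bound. For $r=R$, the run without disturbances or errors has all three properties.

Suppose that they hold for an $(r+1)$-box with mean input at least $U$. Choose a block of $3L_r$ consecutive followers in it with mean input at least $U$. Divide this part of the box, from front to back, into three equal parts $\mathcal B_1,\mathcal B_2,\mathcal B_3$.

In any run, two vehicles $i,j$ of this block satisfy $|x_i-x_j|\le3EL_r$ and have relative acceleration at most $3a$. By (2) and (27), their mean accelerations over the time interval differ by at most

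$$
12\sqrt{aEL_r}/D_{r+1}\le1/8. \tag{28}
$$

In the present run, each $\mathcal B_m$ therefore has mean input at least $U-1/8$. Let $f$ be the indicator of $\mathcal B_2$.

For a look-ahead controller, replace $w$ by $w-f$ and keep the errors. The inputs on $\mathcal B_1$ do not change. By (28), the mean input on $\mathcal B_2$ becomes at least $U+3/4$.

For a linear controller, apply (28) to the run with disturbance $f$ and no errors. Its mean inputs on $\mathcal B_1$ and $\mathcal B_2$ differ by at least $7/8$, so one of them has magnitude at least $3/8$. Add this run to the present one with the appropriate sign.

In both cases we obtain a run with disturbance $w\pm f$ and mean input at least $U+1/4$ on $\mathcal B_1$ or $\mathcal B_2$. Some time slice $\mathcal B'$ of that part, of duration $D_r$, also has mean input at least $U+1/4$. If $\mathcal B'\subset\mathcal B_1$, it is the required $r$-box.

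If $\mathcal B'\subset\mathcal B_2$, define $\tilde f$ as follows. It equals $1$ on $\mathcal B'$, decreases linearly to zero over the $L_r$ vehicles on each side during the same time slice, and vanishes elsewhere. The disturbance $w\pm(f-\tilde f)$ is admissible and vanishes on $\mathcal B'$.

Use this disturbance, and adjust the errors so that the measurements are unchanged until the end of the slice. The inputs on $\mathcal B'$ are then unchanged. The hidden speed and position changes have moduli

$$
D_r\min\{1,\ell/L_r\}\le\nu(\ell)/R,\qquad
D_r^2\min\{1,\ell/L_r\}\le\omega(\ell)/R .
$$

They use at most a further fraction $1/R$ of the error bounds. Continuing the run after the slice completes the induction. ∎
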